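# Stochastic Covering with a Second Copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Vondrák showed that the adaptivity gap of Stochastic Set Cover on $d$ elements is logarithmic if items can be repeated without limit, and at least linear if they cannot be repeated at all. We ask what a single repetition is worth. A policy receives $k$ independent copies of each item, pays for every copy it uses, and works in $r$ rounds. It is compared with the optimal fully adaptive policy that has one copy of each item.

For $k=1$, a polylogarithmic ratio is known to take $\Theta(\log d/\log\log d)$ rounds. We show that for $k=2$, $O((\log\log d)^2)$ rounds suffice, with a randomized polynomial-time policy, and that $\Omega(\log\log d)$ rounds are necessary. More generally, for fixed $k\ge2$ and fixed $r$ above an absolute constant, the worst-case ratio lies between $d^{1/(2k^r)}$ and $d^{1/k^{\Omega(\sqrt r)}}$, up to polylogarithmic factors. With one copy, the exponent is $1/r$.

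## 1 Introduction

In Stochastic Set Cover, a fixed ground set has to be covered by items whose contents are random. The contents of an item become known only after it has been paid for. An adaptive policy waits for each outcome before choosing the next item. When waiting is slow, one would like to buy items in a few large rounds without spending much more.

The paper that introduced the problem [6] treats two models, one in which an item can be used once and one in which it can be used any number of times. In the second model, one round already comes within a factor $O(\log d)$ of the adaptive optimum. In the first, $r$ rounds lose a factor of about $d^{1/r}$ [1, 5]. We study what lies between: *how many rounds does a spare copy of each item replace?*

There is a natural guess. Inserting two copies squares the probability that an element is missed, so each round should do the work of two, and the number of rounds should be halved. We show that the saving is in fact exponential.

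### 1.1 Definitions

An instance consists of a ground set $X$ of size $d\ge 2$ and $n$ items. Item $i$ has a cost $v_i\ge0$ and a random set $S(i)\subseteq X$. The sets of different items are independent, and their union is $X$ with probability 1. We write $\mu_j(i)=\Pr[j\in S(i)]$, and extend functions such as $v$ and $\mu_j$ to sets of items by summation. For claims about running time, we assume that the numbers $\mu_j(i)$ are given and that $S(i)$ can be sampled in polynomial time.

As in [6], $ADAPT$ is the minimum expected cost of covering $X$ by an adaptive policy that uses each item at most once.

**Definition 1 (Copies and rounds).** *A $(k,r)$-policy has $k$ independent copies of each item $i$, each of cost $v_i$. It works in at most $r$ rounds. At the start of a round it fixes a list of unused copies, depending on the outcomes seen so far. It inserts them in this order and may end the round at any point. It must finish with $X$ covered.*

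*We denote by $\alpha(k,r,d)$ the supremum, over instances with $d$ elements, of the minimum expected cost of a $(k,r)$-policy divided by $ADAPT$.*

Thus $\alpha(1,1,d)$ is the adaptivity gap without multiplicity, and $\alpha(1,r,d)$ is the $r$-round gap of [5]. The benchmark does not receive the extra copies.

### 1.2 Our results

We first show that for all $k,r\ge1$,
$$\alpha(k,r,d)\ \ge\ \Omega\big(r^{-3}\,d^{1/(k+k^2+\dots+k^r)}\big).$$
For $k\ge2$ this exponent is far smaller than the value $1/(kr)$ suggested by the guess above. Our main result is that the true exponent is also far smaller. For all $k\geq2$ and all integers $u\ge1$,
$$\alpha(k,\,500u^2,\,d)\ \le\ d^{400u/k^{2u}}\log^{O(1)}d .$$
The policy is randomized and runs in polynomial time. Each of its rounds except the last inserts a whole batch at once.

Consequently, the number of rounds needed for a polylogarithmic ratio with $k\ge 2$ copies lies between
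$$\Omega\left(\frac{\log\log d}{\log k}\right)\qquad\text{and}\qquad O\left(\Big(1+\frac{\log\log d}{\log k}\Big)^2\right).$$
We do not close the quadratic gap between these bounds, and we have not optimized the constants.

The idea of the upper bound is as follows. The two copies of a batch give two independent continuations of an adaptive policy, and each of them must cover every element that is still missing. After $t$ rounds there are $2^t$ continuations. If they use different items for an element, one more round covers that element with high probability. Otherwise they *collide* on the items that matter for it. We show that collisions are rare, so a policy that follows only the collisions is much cheaper than the original one. We can afford to look further ahead in this cheaper policy, which makes its own collisions rarer still. Repeating this drives the cost down doubly exponentially.

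### 1.3 Previous work

**Stochastic Set Cover.** Goemans and Vondrák [6] proved that the adaptivity gap is $\Theta(\log d)$ with unlimited multiplicity, and between $d/2$ and $d^2$ without it. We use two known results for single copies:

- A fixed ordering of expected cost at most $d^2\cdot ADAPT$ can be found in polynomial time [6, Theorem 3].
- There is a polynomial-time adaptive policy of expected cost $O(\log d)\cdot ADAPT$ [8].

**Limited adaptivity.** Agarwal, Assadi and Khanna [1] proved an $r$-round lower bound of $\Omega(d^{1/r}/r^3)$ and a nearly matching upper bound. Ghuge, Gupta and Nagarajan [5] improved the upper bound to $O(d^{1/r}\log d)$. To our knowledge, this was also the best published bound applicable to $k=2$. Policies with polylogarithmically many rounds for more general objectives are studied in [4]. The idea of building a batch from sampled scenarios appears in [1] and, for two-stage problems, in [7].

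**Decision trees.** Schramm and Steif [11] bounded the low-degree Fourier weight of a function computed by a decision tree that reads each variable with small probability. Our bound on collisions combines their argument with a discrete form of the local reverse Poincaré inequality (see [2]). The policy that follows likely collisions resembles the eavesdropper of Impagliazzo and Rudich [9] and of Barak and Mahmoody [3], who asks the likely queries of two parties sharing a random oracle.

## 2 A lower bound with $k$ copies

We start with the hard instance. As in [1], it is hierarchical, with each item revealing where the next one is needed. Here the degrees grow rapidly with the depth, to offset the extra copies.

**Theorem 1.** *Let $k,r\ge1$ and $b=\lfloor d^{1/(k+k^2+\dots+k^r)}\rfloor$. Then*
$$\alpha(k,r,d)\ge \frac{b}{8r(r+1)^2}.$$

*Proof.* Take a tree of depth $r$ in which each node of depth $\ell<r$ has $b^{k^{\ell+1}}$ children. The elements are the leaves, duplicated if necessary to make their number $d$. Each node of depth $\ell$ is an item of cost $c_\ell=b^{1-k^\ell}$. A leaf covers itself. An internal node of depth $\ell$ declares each child *open* independently with probability $b^{-k^\ell}$, and covers all leaves below its other children.

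An adaptive policy inserts the root and then, recursively, all open children. It reaches $b^{k^\ell-1}$ nodes of depth $\ell$ in expectation, so $ADAPT\le r+1$.

Now fix a deterministic $(k,r)$-policy. Draw the outcomes of all copies and, independently, a uniformly random root-to-leaf path $J_0,\dots,J_r$. Let *world $\ell$* be obtained by forcing $J_1,\dots,J_\ell$ to be open in all $k$ copies of their parents. For $\ell<r$, consider the list that the policy prepares for round $\ell+1$ in world $\ell$. Let $E_\ell$ be the event that its longest prefix of cost at most $b/(2r)$ contains a copy of one of $J_{\ell+1},\dots,J_r$.

World $\ell$ depends on the path only through $J_\ell$. Given $J_\ell$, a fixed node of depth $i>\ell$ equals $J_i$ with probability at most $b^{-k^i}=c_i/b$. Hence $\Pr[E_\ell]\le1/(2r)$.

Suppose that no $E_\ell$ occurs and that the policy spends at most $b/(2r)$ in world $r$. We claim that its first $\ell$ rounds in world $r$ insert no copy of $J_\ell,\dots,J_r$. This is trivial for $\ell=0$. If it holds for $\ell$, then these rounds are identical in worlds $\ell$ and $r$. The next list is therefore the same in both, and since $E_\ell$ does not occur, the claim holds for $\ell+1$. For $\ell=r$, the claim implies that the leaf $J_r$ stays uncovered, a contradiction. So in world $r$, the event $Y$ that the cost exceeds $b/(2r)$ has probability at least $1/2$.

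Let $Z$ count the leaves whose whole path is open in all $k$ copies. The law of world $r$ has density $Z$ with respect to the true law. Under the true law, $Z$ is generation $r$ of a branching process whose offspring numbers have mean 1 and variance at most 1, so $\mathbf E[Z^2]\le r+1$. By Cauchy–Schwarz,
$$\tfrac12\le\mathbf E[Z\mathbf 1_Y]\le\sqrt{(r+1)\Pr[Y]}.$$
The expected cost is thus at least $b/(8r(r+1))$. ∎

For $k\ge2$ we have $k+\dots+k^r\le2k^r$, so a polylogarithmic ratio requires $k^r=\Omega(\log d/\log\log d)$.

## 3 Collisions between noisy decision trees

Several decision trees reading the same input can make the same decisions even if each of them reads every variable rarely. We show that a little noise prevents this.

Let $\omega=(\omega_1,\dots,\omega_n)$ consist of independent random variables with finite ranges. Let $\omega^{(i)}$ be $\omega$ with $\omega_i$ replaced by a fresh sample $\omega_i'$. An *$\eta$-noisy version* of $\omega$ replaces each coordinate by a fresh sample independently with probability $\eta$.

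Every real function $\psi(\omega)$ has an orthogonal decomposition $\psi=\sum_{S\subseteq[n]}\psi_S$ [10, Chapter 8]. The term $\psi_S$ depends only on the variables in $S$, and averaging it over any one of them gives zero. Moreover,
$$I(\psi):=\sum_i\mathbf E\big[(\psi(\omega)-\psi(\omega^{(i)}))_+^2\big]=\sum_S|S|\,\mathbf E[\psi_S^2].$$

In this section, $\mathcal D$ is a randomized decision tree that queries each variable with probability at most $\theta$ and accepts with probability $x\le\theta$. These probabilities are over both the input and the coins. The first lemma adapts the proof of [11, Theorem 1.8].

**Lemma 1.** *Let $f$ be the indicator that $\mathcal D$ accepts $\omega$. For every $\psi$ and every integer $D\ge1$,*
$$\mathbf E[f\psi^2]\le2\theta D^2\,\mathbf E[\psi^2]+2I(\psi)/D .$$

*Proof.* Let $\psi_\ell=\sum_{|S|=\ell}\psi_S$. Condition on the execution of $\mathcal D$, with query set $Q$. The unqueried variables keep their product distribution. A term $\psi_S$ of $\psi_\ell$ with $S\cap Q\ne\emptyset$ now depends on fewer than $\ell$ variables, so it is orthogonal to every term with $S\cap Q=\emptyset$. The conditional expectation of $\psi_\ell^2$ is therefore at least the sum of $\mathbf E[\psi_S^2]$ over the latter terms. This gives
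$$\mathbf E[(1-f)\psi_\ell^2]\ge\sum_{|S|=\ell}\Pr[f=0,\ S\cap Q=\emptyset]\ \mathbf E[\psi_S^2]\ge(1-(\ell+1)\theta)\,\mathbf E[\psi_\ell^2].$$
So $\mathbf E[f\psi_\ell^2]\le(\ell+1)\theta\,\mathbf E[\psi_\ell^2]$. By the triangle inequality and Cauchy–Schwarz, $\mathbf E[f(\sum_{\ell<D}\psi_\ell)^2]\le\theta D^2\,\mathbf E[\psi^2]$. Also, $\mathbf E[(\sum_{\ell\ge D}\psi_\ell)^2]\le I(\psi)/D$. The lemma follows from $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma 2.** *Let $0<\eta<1$ and $m\ge2$. Run $\mathcal D$ independently $m$ times, each time on its own $\eta$-noisy version of a common random input $\omega$. All $m$ runs accept with probability at most $x\rho^{m-1}$, where*
$$\rho=(100\,\theta m^4/\eta^2)^{1/5}.$$

*Proof.* Assume $x>0$. Let $F(\omega)$ be the probability that one run accepts, given $\omega$, and let $M_\ell=\mathbf E[F^\ell]$. We have $M_1=x$ and want to bound $M_m$.

First we show that for every fixed $\omega$,
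$$\sum_i\mathbf E_{\omega_i'}\big[(F(\omega)-F(\omega^{(i)}))^2\big]\le F(\omega)/\eta. \tag{1}$$
Let $\tilde\omega$ be the noisy version, and let $g_i(c)$ be the acceptance probability when $\tilde\omega_i$ is set to $c$. The $\tilde\omega_i$ are independent. By Bessel's inequality, $\sum_i\operatorname{Var}g_i(\tilde\omega_i)$ is at most the variance of the acceptance indicator, which is at most $F(\omega)$. Comparing two independent samples of $\tilde\omega_i$ gives
$$\operatorname{Var}g_i(\tilde\omega_i)\ge\eta(1-\eta)\,\mathbf E_{\omega_i'}\big[(g_i(\omega_i)-g_i(\omega_i'))^2\big].$$
Since $F(\omega)-F(\omega^{(i)})=(1-\eta)(g_i(\omega_i)-g_i(\omega_i'))$, we obtain (1).

Take $\psi=F^m$. From $(a^m-b^m)_+\le ma^{m-1}|a-b|$ for $a,b\ge0$ and (1), we get $I(\psi)\le m^2M_{2m-1}/\eta$. A noisy run is itself a randomized decision tree on $\omega$, and it satisfies the same bounds as $\mathcal D$. Lemma 1 yields
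$$M_{2m+1}\le2\theta D^2M_{2m}+\frac{2m^2}{\eta D}M_{2m-1}.$$
By Cauchy–Schwarz, the ratios $M_{\ell+1}/M_\ell$ are nondecreasing. So $\gamma=M_{2m}/M_{2m-1}\le1$ satisfies
$$\gamma\le2\theta D^2+\frac{2m^2}{\eta\gamma D}.$$
Choose $D=\lceil4m^2/(\eta\gamma^2)\rceil\le5m^2/(\eta\gamma^2)$. Then $\gamma\le4\theta D^2$, which gives $\gamma\le\rho$. Finally, $M_m\le M_1\gamma^{m-1}$. ∎

## 4 Stochastic Set Cover with two or more copies

From now on, *inserting* an item means inserting all $k$ of its copies, except in the very last round. We write $T$ for the set of items inserted so far. The *hazard* of item $i$ for element $j$ is
$$h_j(i)=-\ln(1-\mu_j(i))\in[0,\infty].$$
Thus one copy of each item in a fixed set $U$ leaves $j$ uncovered with probability $e^{-h_j(U)}$. We have $\mu_j(i)\le h_j(i)$, and $h_j(i)\le2\mu_j(i)$ whenever $\mu_j(i)\le1/2$.

**Parameters.** Let $K=10\ln d$ and fix an integer $u\ge1$. Until Theorem 2, assume that $d$ exceeds a large absolute constant, that $2\le k\le K$, and that $k^u\le K^2$. Set
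$$s=\max\{1,K/k^{2u}\},\qquad m=\lfloor\sqrt k\rfloor+1,\qquad t=4u+8,\qquad N=k^t,$$
$$\eta=\frac1{16tK},\qquad \tau=\frac{e^{-ms}}{16K},\qquad \xi=\frac{e^{-s}}4,\qquad L=\lceil32K\rceil .$$
Note that $N\le K^{16}$ and
$$(m-1)^t/N\le k^{-t/2}\le s/(16K).\tag{2}$$
For a first reading, take $k=m=2$ and $s=1$.

**Finding likely items.** Let $R$ be a random set of items that we can sample. The procedure $\mathrm{Heavy}(R,\theta,\delta)$ draws $\lceil8\theta^{-1}\ln(n/\delta)\rceil$ samples and returns the items that appear in at least a $\theta/2$ fraction of them. By Markov's inequality, it returns item $i$ with probability at most $2\Pr[i\in R]/\theta$. It *fails* if it omits an item with $\Pr[i\in R]\ge\theta$. By the Chernoff bound, this has probability at most $\delta$.

### 4.1 Plans

A *scenario* $\omega$ consists of one independent sample $\omega_i$ of $S(i)$ for each $i\notin T$. Our policy maintains an adaptive strategy that it only simulates, on scenarios. This strategy need not cover an element, provided that it supplies a fractional cover which survives the deletion of any set of small hazard.

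**Definition 2 (Plan).** *A plan is a randomized decision tree that queries a set $Q$ of coordinates of a scenario and outputs a vector $y\ge0$ indexed by the uninserted items. Some of its executions are designated as faulty. For each fixed scenario, these have probability at most $\xi$.*

*The plan is $\kappa$-sound if the following holds in every execution that is not faulty, for every element $j$ not covered by the inserted copies. Either $j\in\omega_i$ for some $i\in Q$, or*
$$\sum_{i\notin U}\mu_j(i)\,y_i\ge1\quad\text{for all } U\supseteq T\text{ with }h_j(U)\le\kappa.\tag{3}$$

For a plan $\pi$, let $q(\pi)=\mathbf E[v(Q)]$ and $p(\pi)=\mathbf E[\sum_iv_iy_i]$. These expectations also average over the history of our policy, on which the plan depends. An adaptive policy with $y=0$ is a plan that is $\kappa$-sound for every $\kappa$.

### 4.2 One stage

A *stage with threshold $\theta<1$* takes $t$ rounds and replaces a plan $\pi$ by a new plan $\pi'$.

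**Branching.** Let $\mathcal A_0=\pi$. In round $\ell=1,\dots,t$, insert
$$T_\ell=\mathrm{Heavy}(\text{query set of }\mathcal A_{\ell-1},\ \theta,\ \theta^m).$$
Then define a decision tree $\mathcal A_\ell$ on scenarios $\omega$ for the items that remain. It executes $\mathcal A_{\ell-1}$ with independent coins $k$ times. On $T_\ell$, execution $a$ receives the observed outcomes of the $a$-th copies. On the remaining items, it receives its own $\eta$-noisy version of $\omega$. We regard $\mathcal A_\ell$ as querying an uninserted item whenever one of these executions does.

An execution of $\mathcal A_t$ unfolds into a complete $k$-ary tree of depth $t$. Its $N$ leaves are executions of $\pi$, which we call *runs*. Run $w$ has a query set $Q_w$ and an output $y^w$. We call the fresh samples introduced by the noise *phantoms*.

A family of runs *collides* if some node of this tree has $m$ children that each have a member of the family in their subtree. A family that does not collide has at most $(m-1)^t$ members. Let $B$ be the set of uninserted items $i$ such that the family of runs querying $i$ collides.

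**Following the collisions.** On a scenario $\omega$, the plan $\pi'$ performs steps $b=1,\dots,L$. Let $D_{<b}$ be the set it has queried before step $b$. *Experiment $b$* executes $\mathcal A_t$, with fresh coins, on a scenario that agrees with $\omega$ on $D_{<b}$ and is freshly sampled elsewhere. Sampling from this experiment, $\pi'$ computes and queries
$$D_b=\mathrm{Heavy}(B\setminus D_{<b},\ \tau,\ \xi/L).$$
The execution is faulty if one of these $L$ calls fails.

Let $z^b$ be the expectation of $\frac1N\sum_w(\mathbf 1_{Q_w}+y^w)$ in experiment $b$, restricted to the uninserted items. With $Q'=\bigcup_bD_b$, the output of $\pi'$ is
$$y'=2\cdot\mathbf 1_{Q'}+\frac{8e^s}{L}\sum_{b=1}^Lz^b .$$

**Lemma 3.** *There is a number $A$, depending only on the parameters, with $e^{20s}\le A\le K^{O(1)}e^{20s}$ and the following property. For $\theta\le1/A$, the stage has expected cost at most $4Nq(\pi)/\theta$, and*
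$$q(\pi')\le\theta^{(m-1)/10}q(\pi),\qquad p(\pi')\le2q(\pi')+8e^s\big(q(\pi)+p(\pi)\big).$$

*Proof.* Condition on the history before round $\ell$ and on $T_\ell$. The copies about to be inserted are fresh. So each of the $k$ executions inside $\mathcal A_\ell$ is distributed as $\mathcal A_{\ell-1}$ on a random scenario. By induction, the query set of $\mathcal A_\ell$ has expected cost at most $k^\ell q(\pi)$, and each run is distributed as an execution of $\pi$. Round $\ell$ costs at most $2k^\ell q(\pi)/\theta$ in expectation, and summing proves the first claim.

Define a set $B_\ell$ for $\mathcal A_\ell$ as $B$ was defined for $\mathcal A_t$, and let $\beta_\ell=\mathbf E[v(B_\ell)]$, with $\beta_0=0$. An item of $B_\ell$ either belongs to the set $B_{\ell-1}$ of one of the $k$ executions, or is queried by at least $m$ of them.

Under the conditioning above, let $x_i$ be the probability that $\mathcal A_{\ell-1}$ queries $i$. If the call to Heavy did not fail, then $x_i<\theta$ for all remaining items. Fix one such item $i$. Apply Lemma 2 to the tree that samples the outcomes on $T_\ell$ by itself, executes $\mathcal A_{\ell-1}$, and accepts if $i$ is queried. The $k$ real copies play the role of these private samples. So at least $m$ executions query $i$ with probability at most $k^m\rho^{m-1}x_i$.

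If the call failed, we use the bound $kx_i$ instead. Failure has probability at most $\theta^m\le(k\rho)^{m-1}$. Altogether,
$$\beta_\ell\le k\beta_{\ell-1}+2k^\ell(k\rho)^{m-1}q(\pi),\qquad\text{so}\qquad\beta_t\le2tN(k\rho)^{m-1}q(\pi).$$

Averaged over the execution of $\pi'$, the scenario in experiment $b$ is a random scenario. This gives the bound on $p(\pi')$, and also $q(\pi')\le2L\beta_t/\tau$. Substituting $\tau$ and $\rho$,
$$q(\pi')\le(A_0\theta^{1/5})^{m-1}q(\pi),\qquad\text{where } A_0=64KLtNk\,(100m^4/\eta^2)^{1/5}e^{2s}.$$
Take $A=A_0^{10}$. ∎

**Lemma 4.** *If $\pi$ is $\kappa$-sound and $1\le\kappa\le2K$, then $\pi'$ is $(\kappa-1)$-sound.*

*Proof.* Fix an execution of $\pi'$ that is not faulty. Fix an element $j$ covered neither by the inserted copies nor by the answers on $Q'$, and a set $W\supseteq T$ with $h_j(W)\le\kappa-1$. We must show that $\sum_{i\notin W}\mu_j(i)y_i'\ge1$.

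If $\mu_j(Q'\setminus W)\ge1/2$, the first term of $y'$ suffices. Otherwise $h_j(Q'\setminus W)\le1$, so $U=W\cup Q'$ has $h_j(U)\le\kappa\le2K$. The sets $D_b$ are disjoint subsets of $U$, so at least $L/2$ of them satisfy $h_j(D_b)\le1/8$. It is enough to prove, for each such $b$, that
$$\sum_{i\notin U}\mu_j(i)z_i^b\ge e^{-s}/4.\tag{4}$$
From here on, $U$ is fixed and all probabilities refer to experiment $b$.

Let $V=U\setminus(T\cup D_{<b})$. We generate the scenario $\sigma$ of the experiment in two steps. First draw $\sigma^*$ in the same way, but with all coordinates in $V$ conditioned to miss $j$. Independently, form $Z\subseteq V$ by including each $i$ independently with probability $\mu_j(i)$. Obtain $\sigma$ by replacing the coordinates in $Z$ with samples conditioned to contain $j$. We use the same coins and noise on $\sigma^*$ and on $\sigma$.

*Many runs have small hazard in $V$.* Consider the execution on $\sigma^*$. Let $P_w$ consist of the items of $V$ that run $w$ queries while the total hazard of its earlier queries in $V$ is at most $s$. Call $w$ *long* if $h_j(Q_w\cap V)>s$, in which case $h_j(P_w)>s$. Call $i\in V$ *crowded* if the family $\{w:i\in P_w\}$ collides.

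If $i$ is crowded, choose $m$ runs that witness this. Their queries in $V$ before $i$ have total hazard at most $ms$. With probability at least $e^{-ms}$, the set $Z$ avoids all of these queries. In that case the same runs query $i$ on $\sigma$, so $i\in B$. Since the call to Heavy did not fail, every $i\in V\setminus D_b$ is therefore crowded with probability at most $e^{ms}\tau=1/(16K)$. The expected total hazard of the crowded items is thus at most $h_j(D_b)+1/8\le1/4$.

An item that is not crowded lies in at most $(m-1)^t$ of the sets $P_w$. By (2), a uniformly random run $w$ satisfies
$$s\cdot\Pr[w\text{ is long}]\le\mathbf E[h_j(P_w)]\le\frac s{16K}\cdot2K+\frac14\le\frac{3s}8 .$$

*Such runs often miss $j$ on all of $U$.* The probability that $w$ is given a phantom containing $j$ at some item of $U$ is at most $t\eta\,\mu_j(U)\le1/8$. So with probability at least $1/2$, the run is not long and is given no such phantom. Conditioned on this, $Z$ avoids its queries with probability at least $e^{-s}$, and then the run is the same on $\sigma$ as on $\sigma^*$. Each of its answers in $U$ is then an inserted copy, a coordinate of $\omega$ in $D_{<b}$, a coordinate of $\sigma^*$ in $V$, or a phantom. None of these contains $j$.

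Hence, with probability at least $e^{-s}/2-\xi=e^{-s}/4$, the run on $\sigma$ is not faulty and none of its answers in $U$ contains $j$. By the soundness of $\pi$, on this event
$$\#\{\text{answers outside }U\text{ containing }j\}+\sum_{i\notin U}\mu_j(i)y_i^w\ge1 .$$
For $i\notin U$, the value that the run would see at $i$ is distributed as $S(i)$ and is independent of whether it queries $i$. So the first term has expectation $\sum_{i\notin U}\mu_j(i)\Pr[i\in Q_w]$. Taking expectations gives (4). ∎

### 4.3 The policy

**The stages.** Let $\pi_0$ be the adaptive policy of [8], so that $q_0=q(\pi_0)=O(K)\cdot ADAPT$. For $g=0,1,\dots$, obtain $\pi_{g+1}$ from $\pi_g$ by a stage with threshold $\theta_g$, where
$$\theta_0=1/A,\qquad\theta_{g+1}=\theta_g^{\,1+(m-1)/10}.$$
Stop at the first index $G$ with $\theta_G/\theta_0\le e^{-2K}$. We have $1+(m-1)/10\ge m^{1/10}\ge k^{1/20}$ and $\ln A\ge20K/k^{2u}$. Therefore $G\le40u\le K$.

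By Lemma 3 and induction, $q(\pi_g)\le q_0\theta_g/\theta_0$, and every stage has expected cost at most $4NAq_0$. Also,
$$q(\pi_G)\le e^{-2K}q_0,\qquad p(\pi_G)\le(11e^s)^Gq_0.\tag{5}$$
By Lemma 4, starting from $\kappa=2K$, the plan $\pi_G$ is $K$-sound.

**The last three rounds.** The estimates below are nonnegative and unbiased. Each of the two vectors meets its stated accuracy in all coordinates with probability at least $1-e^{-K}$. Their computation is described in Lemma 6.

1. Let $x_i$ be the probability that $\pi_G$ queries $i$. Compute $\hat x$ with accuracy $e^{-2K}/n$. Insert each remaining item $i$ independently with probability $\min\{1,e^{2K}\hat x_i\}$.
2. Let $\bar y$ be the expected output of $\pi_G$, given that its scenario agrees with the *second* copies of the items inserted in step 1. Compute $\hat y$ with accuracy $1/(4n)$. Insert each remaining item $i$ independently with probability $\min\{1,4K\hat y_i\}$.
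3. If some elements are still uncovered, cover them with the first copies of the remaining items, using the ordering of [6, Theorem 3].

The third step is expensive, and it might be needed precisely when the optimum is expensive too. We therefore bound its probability conditionally on the first copies.

**Lemma 5.** *Conditioned on any outcome of the first copies of all $n$ items, step 3 is needed with probability at most $d^{-2}$.*

*Proof.* The conditioning does not affect the second copies or our coins. Fix an element $j$, and reveal the inserted second copies one at a time. The indicator that all of them miss $j$, multiplied by the exponential of their total hazard, is a supermartingale starting at 1 (with $0\cdot\infty=0$). So the event that $j$ is uncovered after step 2 while $h_j(T)>K$ has probability at most $e^{-K}$. We exclude this event and the two events that an estimate is inaccurate.

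Suppose that $j$ is uncovered before step 1, and let $H=\{i:e^{2K}\hat x_i\ge1\}$. All of $H$ is inserted in that step. Sums below range over the items that were available before it. If $\sum_{i\notin H}\mu_j(i)e^{2K}\hat x_i\ge K$, then the second copies in step 1 miss $j$ with probability at most $e^{-K}$.

Otherwise, the probability that $\pi_G$ finds $j$ in an item outside $H$ is at most
$$\sum_{i\notin H}\mu_j(i)x_i\le(K+1)e^{-2K}\le e^{-K}/4 .$$
By Markov's inequality, except with probability $e^{-K}$, this probability is at most $1/4$ after conditioning on the second copies revealed in step 1. If $j$ is still uncovered, the conditioned plan cannot find it in $H$ either. Since $\xi\le1/4$, its output satisfies (3) with probability at least $1/2$. Therefore
$$\sum_{i\notin U}\mu_j(i)\hat y_i\ge1/4\quad\text{for all }U\supseteq T\text{ with }h_j(U)\le K .$$
Let $U$ consist of the items inserted before step 2 and those with $4K\hat y_i\ge1$. All of $U$ is inserted by the end of step 2. If $h_j(U)>K$, then $j$ survives only on an excluded event. If $h_j(U)\le K$, then the second copies in step 2 miss $j$ with probability at most $e^{-K}$.

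In total, $j$ survives with probability at most $5e^{-K}=5d^{-10}$. A union bound over $j$ finishes the proof. ∎

**Lemma 6.** *The policy can be implemented in polynomial time.*

*Proof.* The queries of a plan do not depend on the output vectors of earlier plans. To simulate the queries of $\pi_{g+1}$, we need $K^{O(1)}e^{ms}\log(2n)$ simulations of $\pi_g$, with polynomial overhead. Here $G=O(\log K)$ and
$$msG=O\big(u\sqrt k\,(1+K/k^{2u})\big)=O(K).$$
So one simulation of any plan requires $d^{O(1)}(K\log(2n))^{O(\log K)}\le(nd)^{O(1)}$ simulations of $\pi_0$. For $g<G$ we have $\theta_g\ge e^{-2K}/A=d^{-O(1)}$, so each branching round needs polynomially many simulations.

The output vectors are never computed exactly. To estimate $y'$, choose a uniform step $b$, perform experiment $b$ once, and choose a uniform run $w$. Return $2\cdot\mathbf 1_{Q'}+8e^s(\mathbf 1_{Q_w}+\tilde y^w)$, restricted to the uninserted items, where $\tilde y^w$ is the recursive estimate of $y^w$. This estimate is unbiased, and its coordinates lie between 0 and $(11e^s)^G=d^{O(1)}$. By Hoeffding's inequality, empirical means of polynomially many samples give $\hat x$ and $\hat y$. ∎

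**Theorem 2.** *There is an absolute constant $C$ such that for all integers $k\ge2$ and $u\ge1$, every instance of Stochastic Set Cover has a randomized polynomial-time $(k,500u^2)$-policy of expected cost at most*
$$C\,d^{400u/k^{2u}}(1+\ln d)^C\cdot ADAPT .$$

*Proof.* First suppose that the assumptions on the parameters hold. The policy uses at most $Gt+3\le500u^2$ rounds. By Lemma 3 and (5), its expected cost before step 3 is at most
$$\big(4GNA+k+4Kk(11e^s)^G\big)q_0\le K^{O(1)}e^{40us}\cdot ADAPT.$$
Since $u=O(\log K)$, we have $e^{40us}\le K^{O(1)}d^{400u/k^{2u}}$.

For step 3, let $c^*$ be the cost that the optimal adaptive policy would incur on the first copies. Given our history, this policy solves the residual instance at expected cost at most $\mathbf E[c^*\mid\text{history}]$. By Lemma 5, the expected cost of step 3 is at most
$$d^2\,\mathbf E\big[c^*\cdot\mathbf 1[\text{step 3 is needed}]\big]\le\mathbf E[c^*]=ADAPT .$$

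It remains to remove the assumptions. For bounded $d$, use [6, Theorem 3] alone. If $k>K$, use only $\lfloor K\rfloor$ copies and take $u=1$. If $k\le K$ but $k^u>K^2$, decrease $u$ to the largest value with $k^u\le K^2$. In these last two cases $s=1$, so the cost is $K^{O(1)}\cdot ADAPT$, and the number of rounds has not increased. ∎

Taking the least $u\geq 1$ with $k^u\ge\ln d$, and recalling Theorem 1, we obtain the following.

**Corollary 1.** *With $k\ge2$ copies of each item, $O((1+\log\log d/\log k)^2)$ rounds suffice for expected cost $\log^{O(1)}d\cdot ADAPT$, and $\Omega(\log\log d/\log k)$ rounds are necessary in the worst case.*

## 5 Concluding remarks

Measured in rounds, one repetition of each item already has a large effect: the number needed for a polylogarithmic ratio falls from nearly logarithmic in $d$ to polynomial in $\log\log d$. By Corollary 1, $\log^\epsilon d$ copies bring it down to a constant depending only on $\epsilon$.

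We conjecture that the right number of rounds for two copies is $\Theta(\log\log d)$. Our policy loses a second factor because each stage finishes branching before the next one begins, and we do not know how to overlap the stages. It is also open whether the ratio can be reduced to $O(\log d)$ in so few rounds. Finally, one can ask whether a second copy has the same effect in general Stochastic Covering, where item sizes are arbitrary nonnegative vectors.

## References

1. A. Agarwal, S. Assadi, and S. Khanna. Stochastic submodular cover with limited adaptivity. In *SODA*, 2019. arXiv:1810.13351.
2. D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal: an $O(n^2)$-query attack on any key exchange from a random oracle. In *CRYPTO*, 2009.
4. H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021. arXiv:1911.03620.
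5. R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. In *ICML*, 2021. arXiv:2106.16115.
6. M. Goemans and J. Vondrák. Stochastic covering and adaptivity. In *LATIN*, 2006.
7. A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *STOC*, 2004.
8. S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 13(1), 2016.
9. R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.
10. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
11. O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 171(2), 2010. arXiv:math/0504586.
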